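# COUNTERFACTUALS WITHIN COUNTERFACTUALS: HOW MUCH REWINDING IDENTIFIES A POMDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that can rewind a Partially Observable Markov Decision Process (POMDP) can run several tests from one hidden state. A recent result shows that $2r$ such tests identify an $r$-state POMDP whose forward matrix has full rank and whose backward matrix has distinct rows. We determine the price of removing these assumptions for *reduced* POMDPs, in which all states are reachable and can be told apart by some rewinding experiment. Counterfactuals must then be nested. Among reduced POMDPs with a full-rank forward matrix and unrestricted alphabets, a family of branching patterns that is closed under discarding rollouts identifies every $r$-state model if and only if it contains every symmetric tree whose branching numbers sum to $r$. Consequently, the worst-case number of rollouts per experiment is exactly $M(r)=\Theta(3^{r/3})$, the largest product of positive integers with sum $r$. The worst-case number of states that must be saved at once is exactly $\lfloor r/2\rfloor$. Without the rank assumption, and with the number of states unknown, the exact values are $2M(r)$ and $\lceil r/2\rceil$. The upper bounds assume exact likelihoods. The matching lower bounds use two observations and at most four actions, and hold for adaptive agents with unlimited data.

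## 1 INTRODUCTION

A simulator lets an agent save its hidden state, try a course of action, and return to try another. We ask how much of this ability is needed to determine the dynamics of the simulator. Some is needed, because different POMDPs can give the same distribution over ordinary trajectories (Shaw et al., 2026).

Anonymous (2027) proposes *counterfactual samples*: a history followed by $C$ tests, all started from the state that the history reached. Their Theorem 4 shows that $C=2r$ tests identify an $r$-state POMDP under two assumptions. The beliefs reached by histories must span $\mathbb R^r$ (the matrix $\mathbf{Forw}$ has full rank), and ordinary tests must already tell any two states apart (the matrix $\mathbf{Back}$ has distinct rows). One might hope to remove these assumptions at the price of a few more tests. We show that no number of tests removes either one. The agent must instead rewind within a test, so that an experiment becomes a tree.

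Our first contribution characterizes the trees that are needed when $\mathbf{Forw}$ has full rank. Write $r=q_1+\dots+q_\ell$ with every $q_k\ge2$. Consider the experiment that branches $q_\ell$ ways, then $q_{\ell-1}$ ways inside each branch, and so on. We construct two $r$-state POMDPs that agree on every experiment that does not contain this pattern. We also prove that these patterns, taken together, always suffice. Branching numbers add in the number of states but multiply in the number of rollouts, which makes the cost exponential.

Our second contribution is the exact worst-case cost under each combination of the two assumptions. A *rollout* is a root-to-leaf path of an experiment, and a *checkpoint* is a reusable slot that holds one saved state.

| Assumptions on the reduced POMDPs | Rollouts | Checkpoints |
|---|---|---|
| (a) Full-rank $\mathbf{Forw}$ and distinct rows of $\mathbf{Back}$ | $r$ | $1$ |
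| (b) Distinct rows of $\mathbf{Back}$ | $2r$ | $1$ |
| (c) Full-rank $\mathbf{Forw}$ | $M(r)$ | $\lfloor r/2\rfloor$ |
| (d) None | $2M(r)$ | $\lceil r/2\rceil$ |

Table 1: Resources per experiment that are necessary and sufficient to identify every model with $r\ge2$ states in a class, from exact likelihoods, when the number of states is not given.

Here $M(r)$ is the largest product of positive integers with sum $r$. It is attained with parts in $\{2,3\}$, and equals $3^{r/3}$, $4\cdot3^{(r-4)/3}$, or $2\cdot3^{(r-2)/3}$ when $r\equiv0,1,2\pmod 3$, respectively. With 30 states, class (a) needs 30 rollouts and one checkpoint. Class (c) needs 59,049 rollouts and 15 checkpoints.

## 2 PROBLEM SETTING: POMDP IDENTIFICATION WITH REWINDING

A POMDP $\mathcal P$ has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions, and observations, an initial distribution $b_0$, and row-stochastic transition and observation matrices $T^a$ and $O^a$. Observations are emitted from the state being left. For a pair $e=(a,o)$ and a history $h=e_1\cdots e_t$, put
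$$J^{e}=\operatorname{diag}(O^a_{:,o})\,T^a,\qquad J^h=J^{e_1}\cdots J^{e_t}.$$
The rows of $\mathbf{Forw}$ are the nonzero vectors $b_0^\top J^h$, normalized to sum to one. The columns of $\mathbf{Back}$ are the vectors $J^h\mathbf 1$. We allow strings of every length. Products and powers of vectors in $\mathbb R^{\mathcal S}$ are entrywise, and primes mark the quantities of a second POMDP.

**Definition 1** (Counterfactual tree). *A counterfactual tree is a finite rooted tree whose edges are labelled by action-observation pairs. Write $\lambda$ for the one-node tree, $h\cdot\tau$ for the path $h$ followed by $\tau$, and $\sigma\wedge\tau$ for two trees joined at their roots. The backward vector $\beta(\tau)\in\mathbb R^{\mathcal S}$ and likelihood $p(\tau)$ are given by*
$$\beta(\lambda)=\mathbf 1,\quad \beta(e\cdot\tau)=J^e\beta(\tau),\quad \beta(\sigma\wedge\tau)=\beta(\sigma)\beta(\tau),\quad p(\tau)=b_0^\top\beta(\tau).\tag{1}$$

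Thus $p(\tau)$ is the probability of the observations in $\tau$ given its actions, when the branches leaving a node are independent given the state there.

**Definition 2** (Reduced POMDP). *A POMDP is reduced if every state is reachable from the support of $b_0$, and for all states $s\ne t$ some tree has $\beta(\tau)_s\ne\beta(\tau)_t$.*

This is a normalization. Unreachable states can be deleted, and states that no tree separates are bisimilar and can be merged, without changing any $p(\tau)$ (Larsen & Skou, 1991; van Breugel et al., 2005). A reduced POMDP is also *minimal* in the sense of Anonymous (2027), which requires only that no two states share all their transition and observation rows.

**Branching patterns.** The *skeleton* of a tree is obtained by erasing the labels and merging every node that has exactly one child with that child. We write $\sigma\preceq\tau$, and say that $\tau$ *contains* $\sigma$, if some nonempty set of rollouts of $\tau$ forms a tree with the skeleton of $\sigma$. This relation is transitive.

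For a sequence $\mathbf q$ of positive integers, define the *symmetric tree* $B(\mathbf q)$ recursively. The tree $B()$ has one node. The root of $B(q_1,\dots,q_k)$ has $q_k$ children, each the root of a copy of $B(q_1,\dots,q_{k-1})$. This tree has $q_1\cdots q_k$ rollouts. A counterfactual sample with $C$ tests has the skeleton of $B(C)$. The following facts are immediate.

- **(F1)** The tree $h\cdot\tau$ has the skeleton of $\tau$. A tree contains the subtree at any of its nodes, and $\sigma\wedge\tau$ contains $\sigma$ and $\tau$.
- **(F2)** Let $c\ge1$. If the root of $\tau$ has at most $c$ children, all with subtrees $\preceq B(\mathbf q)$, then $\tau\preceq B(\mathbf q,c)$. If it has at least $c$ children with subtrees $\succeq B(\mathbf q)$, then $\tau\succeq B(\mathbf q,c)$.
- **(F3)** Deleting an entry equal to 1 from $\mathbf q$ preserves the skeleton of $B(\mathbf q)$. Increasing or appending an entry gives a tree that contains $B(\mathbf q)$.

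**Definition 3** (Design). *A design is a set $\mathcal D$ of trees that is closed downward under $\preceq$. Two POMDPs with the same alphabets are $\mathcal D$-equivalent if $p(\tau)=p'(\tau)$ for all $\tau\in\mathcal D$. The design identifies $\mathcal P$ within a class if every $\mathcal D$-equivalent member of the class, with any finite number of states, equals $\mathcal P$ up to a relabelling of states.*

A design restricts only skeletons, so it applies to every alphabet. It also covers adaptive agents. The probability of a transcript is $p(\tau)$ times a factor that depends only on the agent, where $\tau$ is the tree that was built. An agent whose trees stay in $\mathcal D$ therefore sees the same distribution under $\mathcal D$-equivalent models, however many independent experiments it runs.

## 3 IDENTIFYING POMDPS FROM NESTED COUNTERFACTUALS

This section characterizes the designs that identify reduced POMDPs with full-rank $\mathbf{Forw}$. We first show why one branching point can fail.

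**A running example.** *Three Coins* has one action and four states $z,c_1,c_2,y$. They emit heads with probabilities $\frac12,\frac58,\frac34,\frac12$. The initial distribution is $u$, and so is the next-state distribution from $z$, $c_1$, and $c_2$. From $y$, the next state has distribution $u+\epsilon(1,-2,1,0)$. Compare
$$u=(\tfrac14,\tfrac14,\tfrac14,\tfrac14),\ \ \epsilon=\tfrac1{16}\qquad\text{with}\qquad u'=(\tfrac38,\tfrac14,\tfrac14,\tfrac18),\ \ \epsilon'=\tfrac18.$$
The likelihood of an unbranched test is affine in the bias of its starting state, and the second difference $(1,-2,1)$ annihilates affine functions. No such test separates $y$ from $z$. To detect $y$, the agent must leave it and then branch. The resulting likelihood is affine in $\epsilon$, so it reveals only the product $u_y\epsilon$, which is the same in both models. Separating the models takes two of these branching tests from one state, which is the pattern $B(2,2)$.

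### 3.1 FORCING A BRANCHING PATTERN

Let $\mathcal Q_r$ be the set of sequences of integers that are all at least 2 and sum to $r$.

**Theorem 1** (Every pattern is needed). *For every $r\ge2$ and $\mathbf q\in\mathcal Q_r$, there are two reduced $r$-state POMDPs with full-rank $\mathbf{Forw}$, two observations, and at most $1+\max_kq_k$ actions, such that*

1. *$p(\tau)=p'(\tau)$ for every tree $\tau$ that does not contain $B(\mathbf q)$, and*
2. *no relabelling of states makes their transition and observation matrices equal.*

*All their transition and observation probabilities are positive, and their initial distributions are stationary under uniformly random actions.*

All proofs appear in the appendices. The construction arranges the states in levels around one shared state. A finite difference of order $q_k$ hides the states of level $k+1$ from any experiment that does not measure a state of level $k$ at least $q_k$ times.

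Taking $\mathbf q=(2,2)$ gives two minimal four-state POMDPs with full-rank $\mathbf{Forw}$ whose counterfactual samples have the same law for every $C$. The main text of Anonymous (2027) states its recovery result, Theorem 2 there, for minimal POMDPs with full-rank $\mathbf{Forw}$. That statement therefore needs the assumption on $\mathbf{Back}$ that is made in its precise version, Theorem 4 there. The precise version is not contradicted.

### 3.2 RECOVERY FROM SYMMETRIC TREES

The patterns of Theorem 1 are the only obstructions.

**Theorem 2** (Characterization of identifying designs). *Let $r\ge2$, and consider the class of reduced POMDPs with full-rank $\mathbf{Forw}$ over arbitrary finite alphabets. A design identifies every $r$-state member within this class if and only if it includes $B(\mathbf q)$ for every $\mathbf q\in\mathcal Q_r$.*

For sufficiency, we generate $\mathbb R^{\mathcal S}$ as an algebra by adding one backward vector at a time. If a new generator raises the dimension by $m$, then its products need at most $m$ factors, and its relations at most $m+1$. The increments sum to $r-1$, so the branching numbers sum to at most $r$.

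**The running example, revisited.** We have $\mathcal Q_4=\{(4),(2,2)\}$. Two kinds of experiment therefore identify every four-state model in the class: four tests from one state, and two tests that each split in two. Both have four rollouts, and neither can replace the other.

## 4 COUNTING ROLLOUTS AND CHECKPOINTS

### 4.1 REMOVING THE RANK ASSUMPTION

One branching point also fails if we keep the assumption on $\mathbf{Back}$ and drop the one on $\mathbf{Forw}$.

**Proposition 1** (Distinct rows are not enough). *There are infinitely many reduced three-state POMDPs, no two equal up to relabelling, that have distinct rows of $\mathbf{Back}$ and the same law of counterfactual samples for every $C$.*

Dropping the rank assumption also doubles the branching that can be forced at the root.

**Theorem 3** (Doubling without full rank). *Let $q_1,\dots,q_{\ell-1}\ge2$ and $q_\ell\ge1$ sum to $r$. There are reduced POMDPs with $r$ and $r+2$ states, one action, and two observations, that agree on every tree not containing $B(q_1,\dots,q_{\ell-1},2q_\ell)$. Their probabilities are positive and their initial distributions are stationary.*

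### 4.2 EXACT RESOURCE BOUNDS

An agent with $k$ checkpoints may act, copy the current hidden state into one of $k$ slots, or restore a slot. It never sees the contents of a slot. The protocol of Anonymous (2027) uses one checkpoint, even when it collects many samples along one trajectory. The trees that can be executed with $k$ checkpoints form a design (Lemma 5), as do the trees with at most $C$ rollouts.

**Theorem 4** (Exact costs). *Fix $r\ge2$ and a class in Table 1. The design of trees that obey both listed limits identifies every $r$-state member within that class. This fails if either limit is lowered by one, even if the other limit is removed. The lower bounds use two observations, with $r$ actions in (a), at most four actions in (c), and one action in (b) and (d).*

The same arguments settle the simpler task of telling two states of a known model apart.

**Corollary 1** (Separating two states). *In a reduced POMDP with $r\ge4$ states, any two states are separated by a tree that uses at most $M(r-2)$ rollouts and $\lfloor r/2\rfloor-1$ checkpoints. Neither bound can be lowered, even with one action and two observations.*

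By rows (a) and (b), an exponential lower bound requires states with equal rows of $\mathbf{Back}$. A small perturbation removes this coincidence, but it leaves a statistical obstruction in its place.

**Corollary 2** (Persistence under both assumptions). *For each $\mathbf q\in\mathcal Q_r$, there are $\gamma>0$ and a tree $\tau^\star$ with at most $M(r)$ rollouts such that, for every $N$, class (a) contains two $r$-state POMDPs with the following properties.*

1. *Under every relabelling, some transition or observation probability differs by at least $\gamma$.*
2. *$|p(\tau^\star)-p'(\tau^\star)|\ge\gamma$.*
3. *For any agent that takes at most $N$ actions in total and never builds a tree containing $B(\mathbf q)$, the two transcript distributions are within $1/10$ in total variation.*

For $r\ge4$, ordinary counterfactual samples can thus need arbitrarily many steps on pairs that a fixed nested experiment separates in a bounded number of repetitions.

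## 5 RELATED WORK

A counterfactual sample is a group of draws from one component of a mixture. Rabani et al. (2014) and Vandermeulen & Scott (2019) show that groups of size $2r-1$ are necessary and sufficient for mixtures of at most $r$ components. The latter also obtain the exact value $2r$ when the competing mixture may have any size. The lower bound of $2r$ in row (b) is essentially theirs. Matching low-order moments, and proving a relation by integrating its square, are classical tools of that literature that we reuse. Row (d) is the counterpart of their $2r$ theorem for latent states with dynamics.

Testing a probabilistic system by copying its state goes back to Larsen & Skou (1991). That tree likelihoods characterize bisimilarity, and that they span an algebra, is developed by van Breugel et al. (2005) and Mislove et al. (2004). Identification from the set of *all* trees follows from this theory. Our question is which trees are needed.

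Azarmehr et al. (2026) study rewinding strategies that distinguish two states of a known Markov chain. Their opening example also takes a step and then branches, and their algorithm nests tests along a chain of partitions. They compare adaptive and non-adaptive query complexity when any earlier state may be revisited. Our bounds concern the shapes and checkpoints below which an experiment gives no information, and they match exactly for every $r$.

Related hierarchies occur for graph homomorphism counts. Grohe et al. (2022) prove that trees of bounded degree distinguish fewer graphs than all trees. Lichter & Vinall-Smeeth (2026) give almost tight lower bounds on the size of distinguishing graphs of bounded treewidth. Large witnesses are therefore a known phenomenon in that setting. To our knowledge, the characterization in Theorem 2 and the exact values in rows (c) and (d) are new. Our proofs use standard monomials of finite point sets (Möller & Buchberger, 1982). Lemma 5 is a version of the classical register bound for trees, also known as the Strahler number (Ershov, 1958).

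## 6 CONCLUSION

We have determined how far identification from counterfactuals extends. Under the two assumptions of Anonymous (2027), $r$ tests of unrestricted length are optimal. Without distinct rows of $\mathbf{Back}$, reduced POMDPs remain identifiable, but the worst case needs $\Theta(3^{r/3})$ rollouts and about $r/2$ checkpoints.

Several questions remain. Our upper bounds use exact likelihoods and give no finite-sample rates. For class (d), we have the optimal resources but no characterization of all identifying designs. If the number of states is given in that class, our results place the optimal number of rollouts only between $M(r)$ and $2M(r)$.

## REFERENCES

Anonymous. Counterfactuals without resets: Identifying POMDPs. Under review at ICLR, 2027.

Amir Azarmehr, Soheil Behnezhad, Alma Ghafari, and Madhu Sudan. Markov chains with rewinding. arXiv:2602.16028, 2026.

Andrei P. Ershov. On programming of arithmetic operations. *Communications of the ACM*, 1(8):3–6, 1958.

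Martin Grohe, Gaurav Rattan, and Tim Seppelt. Homomorphism tensors and linear equations. In *ICALP*, 2022. arXiv:2111.11313.

Kim G. Larsen and Arne Skou. Bisimulation through probabilistic testing. *Information and Computation*, 94(1):1–28, 1991.

Moritz Lichter and Harry Vinall-Smeeth. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579, 2026.

Michael Mislove, Joël Ouaknine, Dusko Pavlovic, and James Worrell. Duality for labelled Markov processes. In *FoSSaCS*, 2004.

H. Michael Möller and Bruno Buchberger. The construction of multivariate polynomials with preassigned zeros. In *EUROCAM*, 1982.

Yuval Rabani, Leonard J. Schulman, and Chaitanya Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*, 2014.

Seiji Shaw, Travis Manderson, Chad Kessens, and Nicholas Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.

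Franck van Breugel, Michael Mislove, Joël Ouaknine, and James Worrell. Domain theory, testing and simulation for labelled Markov processes. *Theoretical Computer Science*, 333:171–197, 2005.

Robert A. Vandermeulen and Clayton D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5), 2019. arXiv:1607.00071.

## A PROOFS OF THE LOWER BOUNDS

### A.1 TOWERS

Let $X_1,\dots,X_\ell$ be finite sets of nonzero reals, of which only $X_\ell$ may be empty, and put $m_k=|X_k|$. The states of a *tower* are a hub $z$ and the pairs $(k,x)$ with $x\in X_k$. The pairs with first coordinate $k$ form level $k$. Let $g_k$ equal $x$ at $(k,x)$ and zero outside level $k$. Then $g_jg_k=0$ for $1\le j<k\le\ell$.

By the Vandermonde determinant, $g_k,g_k^2,\dots,g_k^{m_k}$ form a basis of the vectors supported on level $k$. Every $f\in\mathbb R^{\mathcal S}$ therefore has a unique expansion
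$$f=f(z)\mathbf 1+\sum_{k=1}^{\ell}\sum_{i=1}^{m_k}c_{k,i}(f)\,g_k^i.$$
Set $c_{k,i}=0$ for $i>m_k$, and set $g_0=\mathbf 1$. Fix a strictly positive distribution $u$, write $u(f)=u^\top f$, and let $\eta>0$. Define transition matrices by their action on column vectors:
$$T^0f=u(f)\mathbf 1+\eta\sum_{k=1}^{\ell-1}c_{k,m_k}(f)\,g_{k+1},\tag{2}$$
$$T^if=u(f)\mathbf 1+\eta\sum_{k=1}^{\ell}c_{k,i}(f)\,g_{k-1}\qquad(1\le i\le\max_km_k).\tag{3}$$
A *plain* tower has only action 0. A *full* tower has all these actions. The observations are $+$ and $-$. Under action 0, state $s$ emits $\pm$ with probability $\frac12\pm\eta g_1(s)$. Under any other action it emits a fair coin.

Every $T^a$ fixes $\mathbf 1$ and tends to $\mathbf 1u^\top$ as $\eta\to0$. We take $\eta$ small enough that all transition and observation probabilities are positive. Let $b_0$ be the stationary distribution under uniformly random actions. Since $g_1g_{k+1}=0$ for $k\ge1$,
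$$J^{(0,\pm)}f=\tfrac12T^0f\pm\eta\,u(f)\,g_1,\qquad J^{(i,\pm)}f=\tfrac12T^if\quad(i\ge1).\tag{4}$$

**Lemma 1** (Regularity). *Every tower is reduced. A full tower in which $X_1$ is a nonempty set of positive numbers has full-rank $\mathbf{Forw}$.*

*Proof.* All states are reachable because the transitions are positive. By (1), the span of the backward vectors contains $\mathbf 1$ and is closed under products and under $T^0=J^{(0,+)}+J^{(0,-)}$. It contains $g_1$, by (4) with $f=\mathbf 1$. For $k<\ell$,
$$T^0g_k^{m_k}=u(g_k^{m_k})\mathbf 1+\eta\,g_{k+1}.\tag{5}$$
So it contains every $g_k$, and these vectors separate the states.

For the second claim, let $W=\{f:b_0^\top J^hf=0\text{ for all }h\}$. We must show that $W=\{0\}$. This space is invariant under every $J^e$ and $T^a$, and it contains no nonzero constant. Since $T^1g_1=(u(g_1)+\eta)\mathbf 1$ is a nonzero constant, $g_1\notin W$. If $f\in W$, subtracting the two action-0 identities in (4) gives $2\eta\,u(f)g_1\in W$. Hence $u(f)=0$.

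Define the height of a nonzero $f$ as the largest $k$ for which some $c_{k,i}(f)\ne0$, or as zero if $f$ is constant. Suppose $f\in W$ has height $k\ge1$ and $c_{k,i}(f)\ne0$. By (3) and $u(f)=0$, the vector $T^if\in W$ is nonzero and has height $k-1$. Repeating this step puts a nonzero constant in $W$, a contradiction. □

### A.2 WHAT A TREE CAN MEASURE

An *expression* is a formal sum $F=\alpha+\sum_{k=1}^\ell F_k(x_k)$, where each $F_k$ is a polynomial without constant term. We multiply expressions using $x_jx_k=0$ for $j\ne k$, and give the zero polynomial degree zero. Substituting $g_k$ for $x_k$ gives a vector $F(g)$, and this substitution respects products. Because $F_k(g_k)$ is supported on level $k$, we have the following.

**(E)** The number $c_{k,i}(F(g))$ depends only on $F_k$ and $X_k$. If $\deg F_k\le m_k$, it is the coefficient of $x_k^i$ in $F_k$. In particular, it vanishes when $\deg F_k<i$.

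**Lemma 2** (Degree bound). *Let $Q\ge1$. Take two towers with the same $\ell$ and $\eta$, and with $X_k=X_k'=\{1,\dots,q_k\}$ for $k<\ell$. Suppose that*

1. *$u$ and $u'$ agree on the states of levels $1,\dots,\ell-1$;*
2. *$u(g_\ell^i)=u'((g'_\ell)^i)$ for $1\le i<Q$;*
3. *both towers are plain, or both are full and $m_\ell=m'_\ell=Q-1$.*

*Let $\tau$ be a tree that does not contain $B(q_1,\dots,q_{\ell-1},Q)$. Then there is one expression $F$, with $\deg F_\ell<Q$, such that $\beta(\tau)=F(g)$ and $\beta'(\tau)=F(g')$. Moreover, $p(\tau)=p'(\tau)$.*

*Proof.* Call $F$ admissible if $\deg F_\ell<Q$. For admissible $F$, the first two hypotheses give $u(F(g))=u'(F(g'))$. By (E) and the third hypothesis, $c_{k,i}(F(g))=c'_{k,i}(F(g'))$ for every coefficient that the available actions use.

Write $B_k=B(q_1,\dots,q_k)$ for $0\le k<\ell$. Let $d_k(\tau)$ count the children of the root whose subtrees contain $B_{k-1}$. We construct $F$ by induction on the number of edges, with
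$$\deg F_k\le d_k(\tau)\qquad(1\le k\le\ell).\tag{6}$$
By (F2), $d_\ell(\tau)<Q$, so (6) makes $F$ admissible. By (F1), the smaller trees used below also avoid the forbidden pattern.

For $\tau=\lambda$, take $F=1$. If $\tau$ is the join of two smaller trees, multiply their expressions. The counts $d_k$ add and the degrees at most add, so (6) holds.

Now let $\tau=e\cdot\sigma$, and let $G$ be the admissible expression for $\sigma$. Apply (2)–(4) to $G(g)$ and $G(g')$. By the first paragraph, the two results are given by the same expression $F$, which has degree at most one in each variable. It remains to show that $x_j$ occurs in $F$ only if $d_j(\tau)=1$, that is, only if $\sigma\succeq B_{j-1}$. There are three ways for a variable to occur.

- The observation term in (4) introduces $x_1$. Every tree contains $B_0$.
- Equation (2) introduces $x_{k+1}$ only if $c_{k,q_k}(G(g))\ne0$. Then (E) and (6) give $d_k(\sigma)\ge q_k$, so $\sigma\succeq B_k$ by (F2).
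- Equation (3) introduces $x_{k-1}$, for $k\ge2$, only if $G_k\ne0$. Then $d_k(\sigma)\ge1$, so $\sigma\succeq B_{k-1}\succeq B_{k-2}$.

This completes the induction and gives $u(\beta(\tau))=u'(\beta'(\tau))$. By (F1), the same equality holds for every $h\cdot\tau$. The average $\bar T$ of the transition matrices is positive, so $u^\top\bar T^t\to b_0^\top$. Therefore
$$p(\tau)=\lim_{t\to\infty}|\mathcal A|^{-t}\sum_{|h|=t}u(\beta(h\cdot\tau))=p'(\tau).\qquad\square$$

### A.3 THE HARD PAIRS

*Proof of Theorem 1.* Take two full towers with $X_k=X'_k=\{1,\dots,q_k\}$ for $k<\ell$, and
$$X_\ell=\{1,\dots,q_\ell-1\},\qquad X'_\ell=(1+\delta)X_\ell.$$
Each has $r$ states. Let $u$ be uniform, and let $u'$ agree with $u$ on levels $1,\dots,\ell-1$. On level $\ell$, define $u'$ by the invertible linear system
$$u'((g'_\ell)^i)=u(g_\ell^i)\qquad(1\le i<q_\ell).$$
Give the hub the remaining mass. The solution is continuous in $\delta$ and uniform at $\delta=0$, so it is strictly positive for some $\delta>0$. Fix such a $\delta$, and then an $\eta$ small enough for both towers. Lemma 1 shows that they are reduced and have full-rank $\mathbf{Forw}$. Lemma 2 with $Q=q_\ell$ proves the first claim.

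Suppose that a relabelling carries $T^0,O^0$ to their primed versions. The observation probabilities show that it carries $g_1$ to $g_1'$. The constant in (5) is the same in both towers, so by induction it carries every $g_k$ to $g'_k$. But $g_\ell$ and $g'_\ell$ have different maxima. □

*Proof of Theorem 3.* Take two plain towers with $X_k=X'_k=\{1,\dots,q_k\}$ for $k<\ell$. With $q=q_\ell$, set
$$X_\ell=\{2,4,\dots,2q-2\},\qquad X'_\ell=\{-1,1,3,\dots,2q-1\}.$$
The towers have $r$ and $r+2$ states. In both, give mass $\delta$ to each state of levels $1,\dots,\ell-1$, mass $\delta\binom{2q}{j+1}$ to $(\ell,j)$, and the remaining mass to the hub. For small $\delta>0$, this defines strictly positive $u$ and $u'$. A finite difference of order $2q$ annihilates polynomials of lower degree, so
$$\sum_{j=-1}^{2q-1}(-1)^j\binom{2q}{j+1}j^i=0\qquad(1\le i<2q).$$
The term $j=0$ vanishes. Separating even and odd $j$ gives $u(g_\ell^i)=u'((g'_\ell)^i)$. Choose a common small $\eta$, and apply Lemma 1 and Lemma 2 with $Q=2q$. □

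*Proof of Proposition 1.* Use one action, uniform $b_0$, and heads probabilities $\theta=(\frac14,\frac12,\frac34)^\top$. With $v=(1,-2,1)^\top$, put
$$T=\tfrac13\mathbf 1\mathbf 1^\top+\eta\,vv^\top,\qquad 0\le\eta<\tfrac16.$$
The entries of $\theta$ are distinct. So the rows of $\mathbf{Back}$ are distinct, and no relabelling relates different values of $\eta$. Let $\theta_o\in\{\theta,\mathbf 1-\theta\}$ be the emission vector of observation $o$. Since $v^\top\mathbf 1=v^\top\theta=0$, for every $f\in\operatorname{span}\{\mathbf 1,\theta\}$ we have
$$J^of=\tfrac13(\mathbf 1^\top f)\,\theta_o,\qquad b_0^\top J^o=\tfrac12b_0^\top.$$
By induction, neither $J^h\mathbf 1$ nor $b_0^\top J^h$ depends on $\eta$. By (1), these vectors determine the likelihood of every counterfactual sample. □

## B PROOF OF RECOVERABILITY

Fix a reduced POMDP with $r\ge2$ states. A *subalgebra* is a subspace of $\mathbb R^{\mathcal S}$ that contains $\mathbf 1$ and is closed under products. A subalgebra that separates the states is all of $\mathbb R^{\mathcal S}$, because interpolation produces every state indicator. We also use the following consequence of reachability and nonnegativity:
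$$b_0^\top J^hf^2=0\ \text{ for all }h\quad\Longrightarrow\quad f=0.\tag{7}$$

### B.1 GENERATORS AND RELATIONS

A *generating sequence* is a list of trees $t_1,\dots,t_\ell$, each with exactly one child at its root, such that the subalgebras $R_k$ generated by $\beta(t_1),\dots,\beta(t_k)$ satisfy
$$\operatorname{span}\{\mathbf 1\}=R_0\subsetneq R_1\subsetneq\dots\subsetneq R_\ell=\mathbb R^{\mathcal S}.$$
Put $m_k=\dim R_k-\dim R_{k-1}$, so that $\sum_km_k=r-1$.

We read a formal monomial $t_{i_1}\cdots t_{i_d}$ as the tree $t_{i_1}\wedge\dots\wedge t_{i_d}$, and the empty monomial as $\lambda$. Its *degree* is $d$, and its *level* is the largest index that occurs, or zero if it is empty. Order monomials lexicographically, comparing exponents of higher-index generators first. This is a well-order that respects multiplication. The monomials of level at most $k$ form an initial segment.

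A monomial is *standard* if its backward vector is not in the span of those of smaller monomials. For monomials of level at most $k$, this depends only on $t_1,\dots,t_k$, and the standard ones give a basis of $R_k$. Hence exactly $m_k$ standard monomials have level $k$. Multiplying a linear relation by a monomial shows that multiples of nonstandard monomials are nonstandard. So divisors of standard monomials are standard. A nonstandard monomial is *minimal* if all its proper divisors are standard.

A monomial of level $k\ge1$ and degree $d$ has at least $d$ divisors of level $k$, counting itself. To see this, delete one factor at a time while keeping one factor $t_k$. Counting the standard divisors gives
$$d\le m_k\ \text{ if it is standard},\qquad d\le m_k+1\ \text{ if it is minimal nonstandard}.\tag{8}$$

A *border tree* is either a minimal nonstandard monomial or a tree $e\cdot\mu$ with $\mu$ standard. For any tree $\tau$, expand $\beta(\tau)=\sum_\mu\alpha_\mu\beta(\mu)$ over the standard monomials, and define the formal linear combination
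$$\rho_\tau=\tau-\sum_\mu\alpha_\mu\,\mu.$$
Extend $\beta$, $p$, prefixing, and joining to linear combinations. Then $\beta(\rho_\tau)=0$.

**Lemma 3** (Border relations determine the model). *Fix any generating sequence for $\mathcal P$. Let $\mathcal P'$ be a reduced POMDP with the same alphabets. Suppose $\beta'(\rho_\tau)=0$ for every border tree $\tau$, and $p'(\mu)=p(\mu)$ for every standard $\mu$. Then $\mathcal P'$ is a relabelling of $\mathcal P$.*

*Proof.* Define a linear map $\Gamma:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S'}$ by $\Gamma\beta(\mu)=\beta'(\mu)$ for standard $\mu$. We first show, by induction along the monomial order, that
$$\Gamma\beta(\nu)=\beta'(\nu)\quad\text{for every monomial }\nu.\tag{9}$$
If $\nu$ is nonstandard, write $\nu=\nu_0\wedge\nu_1$ with $\nu_0$ minimal nonstandard. The standard monomials in $\rho_{\nu_0}$ are smaller than $\nu_0$, and both $\beta$ and $\beta'$ annihilate $\rho_{\nu_0}\wedge\nu_1$. So $\beta(\nu)$ and $\beta'(\nu)$ are the same linear combination of the vectors of smaller monomials. This proves (9). It follows that $\Gamma$ preserves products and $\Gamma\mathbf 1=\mathbf 1$.

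For standard $\mu$, the equation $\beta'(\rho_{e\cdot\mu})=0$ says that $J'^e\Gamma\beta(\mu)=\Gamma J^e\beta(\mu)$. Together with the hypothesis on $p$, this gives
$$J'^e\Gamma=\Gamma J^e,\qquad b_0'^\top\Gamma=b_0^\top.\tag{10}$$
By (1), $\beta'(\tau)=\Gamma\beta(\tau)$ for every tree. The image of $\Gamma$ is thus a subalgebra that separates the states of $\mathcal P'$, so $\Gamma$ is onto. If $\Gamma f=0$, then
$$b_0^\top J^hf^2=b_0'^\top J'^h(\Gamma f)^2=0$$
for all $h$, and (7) gives $f=0$.

Hence $\Gamma$ is an algebra isomorphism. It maps the minimal nonzero idempotents of one algebra to those of the other. These are the state indicators, so $\Gamma$ is a permutation matrix. Finally, $T^a=\sum_oJ^{(a,o)}$ and $O^a_{:,o}=J^{(a,o)}\mathbf 1$, so (10) matches all the parameters. □

### B.2 THE SHAPES OF THE RELATIONS

**Lemma 4** (Small generators). *There is a generating sequence with the following properties.*

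1. *$t_k\preceq B(m_1,\dots,m_{k-1})$ for every $k$.*
2. *$\mu\preceq B(m_1,\dots,m_\ell)$ for every standard $\mu$.*
3. *Every standard monomial and every border tree is contained in $B(\mathbf q)$ for some $\mathbf q\in\mathcal Q_r$.*

*Proof.* Suppose $t_1,\dots,t_k$ have been chosen and satisfy the first property. The root of a monomial of level $1\le j\le k$ and degree $d$ has $d$ children. By (F1)–(F3), this monomial is contained in $B(m_1,\dots,m_{j-1},d)$. By (8) and (F3), every standard monomial of level at most $k$ is then contained in $B(m_1,\dots,m_k)$.

Suppose $R_k\ne\mathbb R^{\mathcal S}$. If $R_k$ were invariant under every $J^e$, it would contain every backward vector by (1), and so it would separate the states. This is impossible. Hence $J^e\beta(\mu)\notin R_k$ for some $e$ and some standard $\mu$ of level at most $k$. Set $t_{k+1}=e\cdot\mu$, which is contained in $B(m_1,\dots,m_k)$. The dimension grows at every step, so the process ends. This proves the first two properties.

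By (8), a minimal nonstandard monomial of level $k$ is contained in $B(m_1,\dots,m_{k-1},m_k+1)$. Standard monomials and the other border trees are contained in $B(m_1,\dots,m_\ell)$. Each of these sequences has sum at most $r$. Delete its entries equal to 1 and increase one remaining entry until the sum is $r$. If no entry remains, use $(r)$. The third property follows from (F3). □

*Proof of Theorem 2.* If $B(\mathbf q)\notin\mathcal D$ for some $\mathbf q\in\mathcal Q_r$, then no tree in $\mathcal D$ contains $B(\mathbf q)$. The two POMDPs of Theorem 1 are then $\mathcal D$-equivalent.

Conversely, suppose $\mathcal D$ includes all these trees, and let $\mathcal P'$ be a member of the class that is $\mathcal D$-equivalent to $\mathcal P$. Use the generators of Lemma 4. For every border tree $\tau$ and history $h$, all trees in $h\cdot\rho_\tau$ belong to $\mathcal D$. Thus
$$b_0'^\top J'^h\beta'(\rho_\tau)=p'(h\cdot\rho_\tau)=p(h\cdot\rho_\tau)=0.$$
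Since $\mathbf{Forw}'$ has full rank, $\beta'(\rho_\tau)=0$. The standard monomials also belong to $\mathcal D$, so Lemma 3 applies. □

## C PROOFS OF THE RESOURCE BOUNDS

### C.1 CHECKPOINTS

Write $H_j=B(2,\dots,2)$, with $j$ entries.

**Lemma 5** (Checkpoint count). *A tree can be executed with $k$ checkpoints if and only if it does not contain $H_{k+1}$. In particular, $k$ checkpoints suffice if every rollout passes through at most $k$ nodes with several children.*

*Proof.* Suppose the tree does not contain $H_{k+1}$, and induct on its size. A root with at most one child needs no saving. Otherwise $k\ge1$, and by (F2) at most one child has a subtree containing $H_k$. Order the children so that this one, if it exists, comes last. Save the root, and execute all branches but the last with the other $k-1$ slots. Then restore the root, release its slot, and execute the last branch with $k$ slots.

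For the converse, consider the start of an execution and the moments just after each action. Call an existing node *open* if it will later receive a new child. An open node other than the current node must be held in a slot. We claim that if the subtree at $v$ contains $H_j$, then at some moment it holds the current node and $j$ other open nodes.

For $j=0$, take the moment at which $v$ is created. For $j\ge1$, some node $w$ of the subtree has two children $v_1,v_2$ whose subtrees contain $H_{j-1}$. Induction gives a moment for each, and we may assume that the moment for $v_1$ is earlier. The node created at the later moment does not yet exist at the earlier one. Its deepest ancestor that exists at that time is open, and it is either $w$ or a node of the subtree at $v_2$. Together with the $j-1$ open nodes in the subtree at $v_1$, this proves the claim. Taking $j=k+1$ proves the lemma. □

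### C.2 COMPOSING THE MAIN RESULT

*Proof of Theorem 4.* **Lower bounds.** If all $\ell$ entries of $\mathbf q$ are at least 2, a tree containing $B(\mathbf q)$ has at least $\prod_kq_k$ rollouts. By Lemma 5, it needs at least $\ell$ checkpoints.

For (a) and (b), apply Theorems 1 and 3 with $\mathbf q=(r)$. These towers have one level, so $g_1$ separates their states and the rows of $\mathbf{Back}$ are distinct. For the rollout bounds in (c) and (d), apply the same theorems to a sequence in $\{2,3\}$ with sum $r$ and product $M(r)$. For the checkpoint bound in (c), use a sequence of $\lfloor r/2\rfloor$ entries in $\{2,3\}$ with sum $r$. For the checkpoint bound in (d), apply Theorem 3 to $(2,\dots,2)$ if $r$ is even, and to $(2,\dots,2,1)$ if $r$ is odd.

For the upper bounds, let $\mathcal P'$ belong to the class in question and agree with $\mathcal P$ on all trees within the listed limits.

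**Upper bound in (c).** For $\mathbf q\in\mathcal Q_r$, the tree $B(\mathbf q)$ has at most $M(r)$ rollouts and depth at most $\lfloor r/2\rfloor$. Apply Theorem 2.

**Upper bound in (d).** Use the generators of Lemma 4, and let $\sigma_1,\sigma_2$ be standard monomials or border trees. Each has at most $M(r)$ rollouts, so $h\cdot(\sigma_1\wedge\sigma_2)$ has at most $2M(r)$.

Every branch at the root of $\sigma_1\wedge\sigma_2$ is a generator or has the form $e\cdot\mu$ with $\mu$ standard. It is therefore contained in $B(m_1,\dots,m_\ell)$. At most $\lfloor(r-1)/2\rfloor$ of the $m_k$ exceed 1. By Lemma 5, $h\cdot(\sigma_1\wedge\sigma_2)$ needs at most $1+\lfloor(r-1)/2\rfloor=\lceil r/2\rceil$ checkpoints. Consequently, for every border tree $\tau$ and every $h$,
$$b_0'^\top J'^h\,\beta'(\rho_\tau)^2=p'\big(h\cdot(\rho_\tau\wedge\rho_\tau)\big)=p\big(h\cdot(\rho_\tau\wedge\rho_\tau)\big)=0.\tag{11}$$
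By (7) for $\mathcal P'$, we have $\beta'(\rho_\tau)=0$. Apply Lemma 3.

**Upper bound in (a).** The backward vectors of paths separate the states, so there is a generating sequence made of paths. By (8), standard monomials are joins of at most $r-1$ paths, and minimal nonstandard monomials are joins of at most $r$ paths. All standard monomials and border trees are thus contained in $B(r)$. The sufficiency argument for Theorem 2 now applies with these generators.

**Upper bound in (b).** Use the same path generators. Let $\tau$ be a minimal nonstandard monomial or any path. Every tree in $h\cdot(\rho_\tau\wedge\rho_\tau)$ is contained in $B(2r)$, so (11) and (7) give $\beta'(\rho_\tau)=0$.

The proof of (9) uses only the relations of minimal nonstandard monomials. Hence the vectors $\beta'(\mu)$, for standard $\mu$, span a subalgebra. By the relations for paths, this subalgebra contains every column of $\mathbf{Back}'$. These columns separate the states, so it equals $\mathbb R^{\mathcal S'}$.

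Now let $\tau=e\cdot\mu$ with $\mu$ standard. Choose a linear combination $\kappa$ of standard monomials with $\beta'(\kappa)=\beta'(\rho_\tau)$. Every tree in $h\cdot(\rho_\tau\wedge\kappa)$ has at most $2r-2$ rollouts. At the end of $h$, at most one branch is not a path, and that branch has only one node with several children. So the tree does not contain $H_2$, and one checkpoint suffices. Thus
$$b_0'^\top J'^h\beta'(\rho_\tau)^2=p'\big(h\cdot(\rho_\tau\wedge\kappa)\big)=p\big(h\cdot(\rho_\tau\wedge\kappa)\big)=0$$
for all $h$. Apply (7) and Lemma 3. □

### C.3 THE COROLLARIES

*Proof of Corollary 1.* The backward vectors of the trees $t_k$ in Lemma 4 generate $\mathbb R^{\mathcal S}$, so one of them separates any two given states. Each $t_k$ is contained in $B(m_1,\dots,m_{\ell-1})$, and $m_1+\dots+m_{\ell-1}\le r-2$. This gives both upper bounds.

For the lower bounds, let $\mathbf q=(q_1,\dots,q_{\ell-1})\in\mathcal Q_{r-2}$. Take a plain tower with $X_k=\{1,\dots,q_k\}$ for $k<\ell$ and $X_\ell=\{1\}$. It is reduced and has $r$ states. Apply Lemma 2 to two copies of it with $Q=1$. If $\tau$ does not contain $B(\mathbf q)$, then $\beta(\tau)=F(g)$ with $F_\ell=0$. This vector takes the same value at $z$ and $(\ell,1)$. Choose $\mathbf q$ with the largest product for the rollout bound, and with the most entries for the checkpoint bound. □

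*Proof of Corollary 2.* Take the pair from Theorem 1. By Theorem 4(c), some tree $\tau^\star$ with at most $M(r)$ rollouts has different likelihoods in the two models. There are finitely many relabellings, so the first two properties hold for this pair with margin $2\gamma$, for some $\gamma>0$.

In each model, number the states $1,\dots,r$, and let action 1 emit $+$ from state $i$ with probability $\frac12+i\epsilon/r$. The rows of $\mathbf{Back}$ are now distinct. For small $\epsilon>0$, continuity preserves the full rank of $\mathbf{Forw}$, and it preserves the first two properties with margin $\gamma$.

Couple each perturbed model with its original, step by step. Over $N$ actions, the transcripts differ with probability at most $N\epsilon$. The two originals give the same transcript distribution to any agent that avoids $B(\mathbf q)$. Taking $\epsilon\le1/(20N)$ proves the third property. □
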